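# On the Fundamental Limits of Coded Data Shuffling with a Blind Master

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shuffling of $N$ files among $K$ workers over a shared link when the master node is never told the shuffle. Each worker has a cache of size $S$ and learns its own assignments $L$ iterations ahead. We determine the exact load-memory trade-off for every $S$ and $L$, with a converse that allows arbitrarily coded caches. For integer $\widehat S=SK/N<K$, a blind master attains the worst-case load of Elmahdy and Mohajer if and only if $L\ge \widehat S-1$, and it needs only $\widehat S$ subfiles per file in place of $\binom{K-1}{\widehat S-1}$. For $L\ge 2\widehat S-1$, it is worst-case optimal even among schemes in which every node knows all future shuffles. This follows from an exact formula for the cost of repeating one known shuffle, which is a sum over the cycles of its file transition graph. We also find the optimal blind load under uniformly random reshuffling of a large data set.

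## I. Introduction

Distributed learning systems redistribute their training data between passes, and this traffic can dominate the running time. Coded data shuffling reduces it by using spare storage at the workers as side information. For $N$ files, $K$ workers and uncoded caches of $S$ files, Elmahdy and Mohajer [1] proved that the optimal worst-case load is

$$R_{\rm EM}=\frac NK\cdot\frac{K-\widehat S}{\widehat S}\tag{1}$$

at integer values of $\widehat S=S/(N/K)$. For $N=K$, they showed that a shuffle with $\gamma$ cycles costs

$$\left[\binom{K-1}{S}-\binom{\gamma-1}{S}\right]\Big/\binom{K-1}{S-1}.\tag{2}$$

Formula (2) retains a single number about the shuffle, yet the encoder that attains it uses the whole permutation. We therefore ask: *what does shuffling cost if the master knows only which workers share a cycle, or knows nothing at all?* Such a master needs no uplink and can transmit a precomputed stream.

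If the master knows nothing and the workers learn each assignment at the last moment, the load is $N-S$. However, sample orders are usually generated from a seed, so a worker can look ahead. We determine exactly how this advance notice compensates for the master's ignorance.

### A. Related Works

*1) Coded data shuffling.* Lee et al. [2] introduced the technique. Attia and Tandon treated two and three workers [3] and the case $\widehat S=1$ [4], and gave nearly matching bounds in general [5]. Their scheme for $\widehat S=1$ in [3] already ignores the next assignment, and one of their cut-set bounds uses two consecutive shuffles. The general converses in [1], [5] concern one iteration, with uncoded caches filled without knowledge of the future. Joint design over several iterations is suggested in the conclusion of [1]. Dryden et al. [6] use a known seed for uncoded prefetching in practical training systems.

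*2) Broadcasting without knowing the requests.* Our scheme combines two known ideas. One is periodic transmission with client prefetching, as in broadcast disks [7], [8]. The other is the use of MDS parities to serve a receiver whose side information is unknown, as in [9]. Blind index coding [10] is a different problem, in which the sender knows the demands but not the side information.

The monotonicity of normalized window entropies used in our converse is familiar from multilevel diversity coding [11], [12]. Similar accounting of deadlines appears in lower bounds for harmonic broadcasting [13]. Our main addition is a choice of window lengths that makes these arguments tight under a cache constraint. To our knowledge, the trade-offs below have not appeared before.

### B. Main Contributions

- We characterize the load of a blind master for every cache size and every amount of notice. No linearity or uncoded placement is assumed.
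- We characterize the long-run load of any repeated permutation of the batches. This also gives the exact worst-case load when all nodes know the entire future.
- We characterize the blind load under uniformly random reshuffling as $N\to\infty$.

Our loads can be below (1). This is due to the notice, and does not contradict the converse of [1].

### C. Paper Outline

Section II states the model and the results. Sections III and IV describe the placement and the delivery. Section V proves the converse, and Section VI treats random reshuffling. Section VII concludes, and the appendices prove the auxiliary statements.

## II. Problem Formulation and Main Results

### A. Formulation of the Blind Shuffling Problem

Write $[K]=\{1,\dots,K\}$ and $x^+=\max\{x,0\}$. The files $F^1,\dots,F^N$ are independent and uniform, with a common length that may be taken large. Entropy is measured in files, and $F^A=(F^j)_{j\in A}$. We assume that $K\ge2$ divides $N$ and that $1\le\widehat S\le K$.

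A *schedule* is a sequence $u_0,u_1,\dots$, where $u_t(1),\dots,u_t(K)$ partition $[N]$ into batches of size $N/K$. Worker $i$ processes $u_t(i)$ at iteration $t$. For each schedule, a *scheme of horizon $T$* specifies broadcasts $X_1,\dots,X_T$ and caches $Z_i(0),\dots,Z_i(T)$. These are arbitrary functions of the files that satisfy

$$H(Z_i(t))\le S,\qquad H\big(F^{u_t(i)}\mid Z_i(t)\big)=0,\qquad H\big(Z_i(t)\mid Z_i(t-1),X_t\big)=0.\tag{3}$$

As in [1], the initial placement is free. The *load* is the maximum over schedules of $\frac1T\sum_tH(X_t)$. The *optimal load* is the limit, as $T\to\infty$, of the infimum of the load over schemes. Our proofs show that these limits exist.

The workers have *notice $L$* if the function defining $Z_i(t)$ depends on the schedule only through $u_0,\dots,u_{t+L}$. The placement in [1] has notice $0$. The master is *blind* if the functions defining the $X_t$ do not depend on the schedule. An *informed* master may use the entire schedule.

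### B. File Transition Graphs and Groups

The file transition graph of an iteration [1] has one edge per file, directed from its current worker to its next worker. For $N=K$, it is a disjoint union of cycles.

To model a master that knows which workers share a cycle, divide the workers into $\gamma$ fixed *groups* of sizes $\ell_1,\dots,\ell_\gamma$. Give group $r$ its own fixed set of $\ell_rN/K$ files, and admit only schedules that keep each file in its group. The case $\gamma=1$ admits all schedules.

### C. Main Results

Let $\rho_{\ell,L}$ be the lower convex envelope of $(\ell,0)$ and the points

$$\left(\frac{n+1}{2}+\frac{c(c-1)}{2n},\ \frac{\ell-c}{n}\right),\qquad 1\le c\le n\le\min\{L+1,\ell\},\tag{4}$$

with $c,n$ integers. Set $\rho_{\ell,L}(x)=0$ for $x\ge\ell$, and write $\rho_\ell=\rho_{\ell,\ell-1}$.

**Theorem 1.** *With a blind master, notice $L$ and groups of sizes $\ell_1,\dots,\ell_\gamma$, the load*

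$$\frac NK\sum_{r=1}^{\gamma}\rho_{\ell_r,L}(\widehat S)\tag{5}$$

*is achievable. The caches are uncoded, all broadcasts have the same length, and each worker uses only its own assignments.*

**Theorem 2.** *In the same setting, every scheme of horizon $T\ge K$ has load at least $1-K/T$ times (5).*

Theorems 1 and 2 are proved in Sections IV and V, respectively.

**Corollary 1.** *The optimal blind load is (5). When all schedules are admitted, it is $\frac NK\rho_{K,L}(\widehat S)$.*

The next theorem is a long-run counterpart of (2). It places no restriction on what the nodes know.

**Theorem 3.** *Let $d$ be a permutation of $[K]$ with cycle lengths $\ell_1,\dots,\ell_\gamma$. For a single schedule with $u_{t+1}(i)=u_t(d(i))$, known to all nodes, the optimal load is*

$$\frac NK\sum_{r=1}^{\gamma}\rho_{\ell_r}(\widehat S).$$

The proof is in Section V. For $N=K$ and $S=1$, this load is $K-\gamma$, as in (2). With excess storage, the cycle lengths matter. For $N=K=6$ and $S=2$, the cycle types $(2,2,2)$, $(3,2,1)$ and $(4,1,1)$ cost $0$, $1/2$ and $1$, whereas (2) equals $9/5$ for each.

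The shape of the trade-off is described next, with the proof in Appendix E.

**Proposition 1.** *Let $1\le x\le K$.*

*(a) $\rho_{K,L}(x)\ge\frac{K-x}{L+1}$, with equality if $x\ge L+1$.*

*(b) If $K\ge5$, $x\in\{2,\dots,K-2\}$ and $L\ge x$, then $\rho_{K,L}(x)<\frac{K-x}{x}$.*

*(c) The corners of $\rho_K$ other than $(K,0)$ are the points (4) with*

$$\binom n2+\binom{K-c}2<\binom K2<\binom{n+1}2+\binom{K-c+1}2.\tag{6}$$

*Moreover, $\rho_{K,L}(x)=\rho_K(x)$ whenever $L\ge\lfloor2x\rfloor-1$.*

*(d) $\rho_K(x)\ge\frac{K^2-x^2}{2Kx}$. For fixed $\sigma\in(0,1]$, $\rho_K(\sigma K)\to\frac{1-\sigma^2}{2\sigma}$ as $K\to\infty$.*

Combining Theorem 1, Proposition 1(c), and Theorem 3 for a $K$-cycle gives the following.

**Corollary 2.** *If $L\ge\lfloor2\widehat S\rfloor-1$, the optimal worst-case load over all schedules is $\frac NK\rho_K(\widehat S)$, whether the master is blind or informed.*

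**Remark 1.** Let $\widehat S<K$ be an integer. By Proposition 1(a), the blind load exceeds (1) for $L<\widehat S-1$ and equals it for $L=\widehat S-1$. Equality is attained by $c=n=\widehat S$, which uses $\widehat S$ subfiles per file. In the range of part (b), one more iteration of notice beats (1).

With enough notice, the load is $\frac NK\cdot\frac{K-1}{2\widehat S-1}$ for fixed $\widehat S$ and large $K$. When $\widehat S=\sigma K$, its ratio to (1) tends to $(1+\sigma)/2$. The table lists the exact loads for $N=K=6$.

| $S$ | Load (1) | $L=0$ | $L=1$ | $L=2$ | $L=3$ | $L\ge4$ |
|---|---|---|---|---|---|---|
| 2 | 2 | 4 | 2 | 5/3 | 5/3 | 5/3 |
| 3 | 1 | 3 | 3/2 | 1 | 7/8 | 7/8 |
| 4 | 1/2 | 2 | 1 | 2/3 | 1/2 | 7/15 |

Under random reshuffling, the upcoming batches of a worker overlap, so we need a more general envelope. A *profile* for $p$ is a sequence $v$ with $0<v_1\le\dots\le v_D\le p$. Let $\Psi(\cdot\,;p,v)$ be the lower convex envelope of $(p,0)$ and

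$$\left(\frac1n\sum_{k=1}^n\max\{v_c,v_k\},\ \frac{p-v_c}{n}\right),\qquad1\le c\le n\le D,\tag{7}$$

extended by zero beyond $p$. This function is nonincreasing. The choice $p=\ell$, $v_k=k$ and $D=\min\{L+1,\ell\}$ gives $\rho_{\ell,L}$.

**Theorem 4.** *Let $u_0,u_1,\dots$ be independent and uniformly random. Fix $K,L,\widehat S,T$ and let $N\to\infty$. Consider blind schemes with notice $L$ and caches of size $(\widehat S+o(1))N/K$ that satisfy the last two conditions of (3) with probability $1-o(1)$ over the schedule. Let $r_T$ be the infimum, over such sequences of schemes, of $\limsup_N\frac KN\cdot\text{load}$. Then*

$$\lim_{T\to\infty}r_T=\Psi(\widehat S;K,\beta),\qquad\beta_k=K\left(1-(1-1/K)^k\right),\quad k\in[L+1].$$

### D. Illustrative Example

**Example 1.** Take $N=K=5$, $S=2$ and $L=2$. Split each of the files $A,\dots,E$ into three subfiles, and call the subfiles with subscript $a$ *layer $a$*. At every iteration $t\equiv a\pmod3$, the master sends

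$$A_a\oplus B_a,\quad B_a\oplus C_a,\quad C_a\oplus D_a,\quad D_a\oplus E_a.$$

A worker that processes $A,D,B,E$ at iterations $0,1,2,3$ stores the following.

| Iteration | Layer 1 | Layer 2 | Layer 3 |
|---|---|---|---|
| 0 | $A_1$ | $A_2,D_2$ | $A_3,D_3,B_3$ |
| 1 | $D_1,B_1,E_1$ | $D_2$ | $D_3,B_3$ |

From $A_1$ and $X_1$ it decodes all of layer 1, and it keeps the three subfiles that it will need before that layer returns. The new cache has the same shape as the old one, so the procedure can continue. The load is $4/3$, compared with $3/2$ in (1). By Corollary 2, no scheme has a smaller worst-case load. $\blacklozenge$

## III. Cache Placement

We describe the scheme for one group with $p$ files. Let $v$ be an integer profile such that any $k\le D$ consecutive batches of a worker contain at most $v_k$ distinct files. Fix $1\le c\le n\le D$.

### A. File Partitioning and Labeling

Split each file $F^j$ into $n$ equal subfiles $F^j_a$, indexed by $a\in\mathbb Z/n\mathbb Z$. Regard the subfiles as elements of a finite field with at least $p$ elements. Layer $a$ is the vector $f_a=(F^j_a)_j$ of length $p$.

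### B. Cache Contents

Fix a worker $i$, and put $U_{t,k}=u_t(i)\cup\dots\cup u_{t+k-1}(i)$. The worker maintains sets of file indices satisfying

$$A_{t,k}\supseteq U_{t,k},\qquad|A_{t,k}|=\max\{v_c,v_k\},\qquad k\in[n],\tag{8}$$

and stores

$$Z_i(t)=\{F^j_{t+k}:k\in[n],\ j\in A_{t,k}\}.$$

Here and below, ties between allowed sets are broken lexicographically. Every $A_{t,k}$ contains $u_t(i)$, so the current batch is stored in full. The cache size is the first coordinate of (7).

## IV. Blind Coded Shuffling: Proof of Theorem 1

*Encoding.* Let $V$ be a $(p-v_c)\times p$ Vandermonde matrix with distinct nodes. The master sends $X_t=Vf_t$, with the layer index taken modulo $n$. This message does not depend on the schedule, and its size is $(p-v_c)/n$.

*Decoding.* At iteration $t$, the worker holds $|A_{t,1}|=v_c$ entries of $f_{t+1}$. Any $p-v_c$ columns of $V$ are independent, so $X_{t+1}$ reveals all of $f_{t+1}$.

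*Cache updating.* For $k<n$ we have $U_{t+1,k}\subseteq U_{t,k+1}\subseteq A_{t,k+1}$ and

$$|U_{t+1,k}|\le\max\{v_c,v_k\}\le|A_{t,k+1}|.$$

The worker can therefore choose $A_{t+1,k}\subseteq A_{t,k+1}$ satisfying (8). Both sets refer to layer $t+k+1$, so this step only discards subfiles. The set $A_{t+1,n}$ refers to layer $t+1+n\equiv t+1$, which has just been decoded, so any choice satisfying (8) is available. The resulting cache uses assignments up to iteration $t+n$, which is notice $n-1$.

Thus each point (7) is achievable with notice $D-1$. The point $(p,0)$ is achieved by storing everything. Splitting each file into two parts and running one scheme on each part achieves the envelope $\Psi$.

For group $r$, take $p=\ell_rN/K$, $D=\min\{L+1,\ell_r\}$ and $v_k=kN/K$. Then $\Psi(S;p,v)=\frac NK\rho_{\ell_r,L}(\widehat S)$. Concatenating the broadcasts of the groups gives (5). $\blacksquare$

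## V. Converse Proof

Let $X_t$ be constant for $t\notin[T]$, and write $\mathbf X_{s,w}=(X_{s+1},\dots,X_{s+w})$. The window $\mathbf X_{s,0}$ is empty.

The first lemma says that a cache must supply whatever the broadcast fails to deliver by each deadline.

**Lemma 1.** *Let $\tau_0\le\dots\le\tau_{p-1}$. If $(Z,\mathbf X_{s,\tau_m})$ determines $F^{j_m}$ for every $m$, then*

$$H(Z)\ge\sum_{m=0}^{p-1}H\big(F^{j_m}\mid\mathbf X_{s,\tau_m},F^{j_0},\dots,F^{j_{m-1}}\big).$$

The second bounds what the broadcast can deliver in windows of different lengths.

**Lemma 2.** *Let $j_1,\dots,j_q$ be distinct file indices, let $A_k\subseteq\{j_1,\dots,j_{k-1}\}$, and let $1\le w_1\le\dots\le w_q$ be integers. Then*

$$\sum_tH(X_t)\ge\sum_{k=1}^q\frac1{w_k}\sum_{s\in\mathbb Z}I\big(\mathbf X_{s,w_k};F^{j_k}\mid F^{A_k}\big).$$

For an integer profile $v$ for $p$, define the *deadlines*

$$\tau_m=|\{k\in[D]:v_k\le m\}|,\qquad0\le m<p.$$

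They are nondecreasing, and for $k\in[D]$,

$$\tau_m<k\iff m<v_k.\tag{9}$$

The third lemma solves the optimization problem produced by the first two.

**Lemma 3.** *Let $a_0,\dots,a_{p-1}\ge0$ satisfy $\tau_ma_m\le1$, with $a_m=0$ whenever $\tau_m=0$. Put $\bar a_m=\max_{k\le m}a_k$. If $S\ge\sum_m(1-\tau_ma_m)$, then $\sum_m\bar a_m\ge\Psi(S;p,v)$.*

Call a random ordering $(j_0,\dots,j_{p-1})$ of a set *stationary* if it has the same distribution as $(j_1,\dots,j_{p-1},j_0)$. Below, entropies are computed for fixed indices, and $\mathbb E$ averages over those indices.

**Lemma 4.** *Fix $X_1,\dots,X_T$, and let $s$ be uniform on $\{0,\dots,T'-1\}$. Consider $\gamma$ disjoint sets of files. Suppose that set $r$ has $p_r$ files, an integer profile $v^r$, and a stationary ordering independent of $s$. If each set, with its own ordering and deadlines, satisfies*

$$S\ge\mathbb E\sum_mH\big(F^{j_m}\mid\mathbf X_{s,\tau_m},F^{j_0},\dots,F^{j_{m-1}}\big),\tag{10}$$

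*then $\frac1{T'}\sum_tH(X_t)\ge\sum_r\Psi(S;p_r,v^r)$.*

Lemmas 1–4 are proved in Appendices A–D. In the proof of Lemma 4, $a_m$ is the information per iteration that the broadcast provides about the $m$th file before its deadline. By stationarity, a window that is useful for one position is at least as useful for all later positions. The load must therefore pay for the running maxima $\bar a_m$, which is what makes the bound tight.

**Example 2.** For $N=K=3$ and $L\ge1$, the deadlines are $(0,1,2)$. As $T\to\infty$, the argument gives

$$S\ge3-a_1-2a_2,\qquad R\ge a_1+\max\{a_1,a_2\},\qquad a_2\le\tfrac12.$$

Hence $2S+R\ge4$, $S+R\ge5/2$ and $S+2R\ge3$. These lines join the achievable points $(1,2)$, $(3/2,1)$, $(2,1/2)$ and $(3,0)$. $\blacklozenge$

*Proof of Theorem 3.* For achievability, apply Theorem 1 with the cycles as groups and $L=K-1$.

For the converse, treat each initial batch as one file and measure entropy in batches. This reduces the problem to $N=K$, cache size $\widehat S$ and $u_t(i)=d^t(i)$. Let $T\ge K$ and $T'=T-K+1$.

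In a cycle of length $\ell$, choose $j_0$ uniformly and put $j_m=d^m(j_0)$. This ordering is stationary. Use the profile $(1,\dots,\ell)$, for which $\tau_m=m$.

Given $s$ and $j_0$, let $i$ be the worker with $u_s(i)=j_0$. Then $u_{s+m}(i)=j_m$, so by (3) the pair $(Z_i(s),\mathbf X_{s,m})$ determines $F^{j_m}$. Lemma 1 gives (10). By Lemma 4, the load is at least $\frac{T'}T\sum_r\rho_{\ell_r}(\widehat S)$ batches. $\blacksquare$

*Proof of Theorem 2.* Choose a permutation $d$ whose cycles are the groups. Use the same reduction, schedule, orderings, workers and $T'$ as above. For a group of size $\ell$, now take the profile $(1,\dots,\min\{L+1,\ell\})$, for which $\tau_m=\min\{m,L+1\}$.

We check that $(Z_i(s),\mathbf X_{s,\tau_m})$ still determines $F^{j_m}$. For $m\le L+1$, nothing has changed. For $m>L+1$, consider an admissible schedule that agrees with ours through iteration $s+L$ and assigns $j_m$ to worker $i$ at iteration $s+L+1$. It produces the same $Z_i(s)$ because the notice is $L$, and the same broadcasts because the master is blind. Applying (3) to that schedule shows that $(Z_i(s),\mathbf X_{s,L+1})$ determines $F^{j_m}$.

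Lemmas 1 and 4 now bound the load below by $\frac{T'}T\sum_r\rho_{\ell_r,L}(\widehat S)$ batches. $\blacksquare$

**Remark 2.** The proof only needs $X_t$ to be chosen without knowledge of $u_t,u_{t+1},\dots$. Theorem 2 therefore also holds for a master that knows all earlier assignments. For $N=K$, the alternative schedule can be chosen so that the cycles of every transition graph are exactly the groups. So it is enough that the master does not know the order of the workers within each cycle.

## VI. Random Reshuffling: Proof of Theorem 4

Put $D=L+1$ and $\theta=1-1/K$. Let $U_k$ be the union of $k$ consecutive batches of one worker. A given file avoids $U_k$ with probability $\theta^k$. Two given files both avoid it with probability $\big(\theta\frac{\theta N-1}{N-1}\big)^k\le\theta^{2k}$. Therefore

$$\mathbb E|U_k|=N\beta_k/K,\qquad\operatorname{Var}|U_k|\le N.\tag{11}$$

### A. Achievability

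Run the scheme of Sections III and IV with $p=N$, $v_1=N/K$, and

$$v_k=\min\{N,\lceil N\beta_k/K+N^{2/3}\rceil\},\qquad2\le k\le D.$$

A worker empties its cache and gives up if one of its unions exceeds the profile. By (11), Chebyshev's inequality and a union bound, this happens with probability $O(N^{-1/3})$. After scaling by $K/N$, the points (7) converge to those defining $\Psi(\cdot\,;K,\beta)$. Memory sharing gives $r_T\le\Psi(\widehat S;K,\beta)$.

### B. Converse

Let the scheme fail with probability $\varepsilon_N\to0$. Take $T>L$, $T'=T-L$ and $v_k=\lfloor N\beta_k/K\rfloor$.

Given $s$, let $U_k=u_s(1)\cup\dots\cup u_{s+k-1}(1)$. List the files in the blocks

$$U_1,\quad U_2\setminus U_1,\quad\dots,\quad U_D\setminus U_{D-1},\quad[N]\setminus U_D,$$

ordering each block uniformly at random. By symmetry, the resulting ordering $(j_0,\dots,j_{N-1})$ is uniform for every $s$. It is thus stationary and independent of $s$.

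Call position $m$ *bad* if $(Z_1(s),\mathbf X_{s,\tau_m})$ does not determine $F^{j_m}$. We show that few positions are bad.

First let $\tau_m=k-1<D$, so that $m<v_k$ by (9). If the scheme succeeds and $m<|U_k|$, then $j_m\in U_k$ and $m$ is not bad. By (11), the expected number of bad positions with $\tau_m<D$ is at most

$$\varepsilon_NN+\sum_{k=1}^D\mathbb E(v_k-|U_k|)^+\le\varepsilon_NN+D\sqrt N.$$

Next let $G$ be the set of files determined by $(Z_1(s),\mathbf X_{s,D})$. It depends only on $u_0,\dots,u_{s+L}$, and so is independent of $u_{s+D}$. Success requires $u_{s+D}(1)\subseteq G$, which has conditional probability at most $|G|/N$. Hence $\mathbb E(N-|G|)\le\varepsilon_NN$. This bounds the expected number of bad positions with $\tau_m=D$.

Apply Lemma 1 with $Z$ consisting of $Z_1(s)$ and the files in bad positions. Taking expectations gives (10) with cache size $S'=(\widehat S+o(1))N/K$. The broadcasts do not depend on the schedule, so Lemma 4 applies, and the load is at least $\frac{T-L}T\Psi(S';N,v)$.

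The value $\Psi(S';N,v)$ is the ordinate of a convex combination of a fixed number of points, with abscissa at most $S'$. After scaling by $K/N$, these points converge. Passing to a convergent subsequence of the weights gives $r_T\ge\frac{T-L}T\Psi(\widehat S;K,\beta)$. $\blacksquare$

**Remark 3.** Corollary 2 is a worst-case statement. On random shuffles, an informed master can beat Theorem 4. At $\widehat S=1$, for example, it can XOR pairs of files that two workers exchange.

## VII. Conclusion

We determined the cost of shuffling when the master does not know the shuffle. Notice of $\widehat S-1$ iterations lets a fixed periodic broadcast match the worst-case load of [1]. With about twice as much notice, neither an informed master nor coded caches can improve the worst case. The same converse shows that the long-run cost of a repeated shuffle is additive over its cycles. We have not determined the load of an informed master when the notice is too short for Corollary 2 to apply.

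## Appendix A: Proof of Lemma 1

Put $Y_m=(\mathbf X_{s,\tau_m},F^{j_0},\dots,F^{j_{m-1}})$ for $m<p$, and $Y_p=(Y_{p-1},F^{j_{p-1}})$. The pair $(Z,Y_m)$ determines $F^{j_m}$, and $Y_{m+1}$ contains $(Y_m,F^{j_m})$. Hence

$$H(F^{j_m}\mid Y_m)=I(Z;F^{j_m}\mid Y_m)\le H(Z\mid Y_m)-H(Z\mid Y_{m+1}).$$

The right-hand sides sum to at most $H(Z)$. $\blacksquare$

## Appendix B: Proof of Lemma 2

The files are independent, so $I(Y;F^j\mid F^A)=1-H(F^j\mid Y,F^A)$ for any $Y$ and $j\notin A$. Consequently,

$$I(Y;F^j\mid F^A)\le I(Y;F^j\mid F^B)\qquad\text{if }A\subseteq B,\ j\notin B.\tag{12}$$

Define $h_w(B)=\frac1w\sum_{s\in\mathbb Z}H(\mathbf X_{s,w}\mid F^B)$. The chain rule gives

$$h_w(B)=\frac1w\sum_{e=0}^{w-1}\ \sum_{t\in\mathbb Z}H\big(X_t\mid X_{t-e},\dots,X_{t-1},F^B\big).$$

The inner sum is nonincreasing in $e$, so $h_w(B)$ is nonincreasing in $w$.

Let $B_k=\{j_1,\dots,j_k\}$ and $w_{q+1}=w_q$. By (12), the $k$th term on the right side of the lemma is at most

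$$h_{w_k}(B_{k-1})-h_{w_k}(B_k)\le h_{w_k}(B_{k-1})-h_{w_{k+1}}(B_k).$$

These differences sum to at most $h_{w_1}(\varnothing)\le h_1(\varnothing)=\sum_tH(X_t)$. $\blacksquare$

## Appendix C: Proof of Lemma 3

Let $\mathcal H$ be the convex hull of $(p,0)$ and the points (7). For an integer $y\in[v_1,p]$ and a real $x\in[0,1]$, put

$$Q(y,x)=\Big(y+\sum_{m=y}^{p-1}(1-\tau_mx)^+,\ (p-y)x\Big).$$

We first show that $Q(y,x)\in\mathcal H$. The deadlines are integers in $[0,D]$, so $Q(y,\cdot)$ is affine on $[0,1/D]$ and on each $[1/(n+1),1/n]$ with $n<D$. Since $Q(y,0)=(p,0)$, it suffices to treat $x=1/n$ with $n\in[D]$.

By (9), $(1-\tau_m/n)^+=\frac1n|\{k\in[n]:m<v_k\}|$. Thus

$$Q(y,1/n)=\Big(\frac1n\sum_{k=1}^n\max\{y,v_k\},\ \frac{p-y}n\Big).$$

This expression is affine in $y$ between consecutive members of $v_1,\dots,v_n,p$. It is a point (7) at $y=v_c$, and it is $(p,0)$ at $y=p$. Hence $Q(y,x)\in\mathcal H$.

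Now let $\alpha=a_{k^*}=\max_ma_m$, so that $\alpha\le1$. If $\alpha=0$, then $S\ge p$ and the lemma holds. Otherwise, let $Y$ be a random index with $\Pr(Y\le m)=\bar a_m/\alpha$. We have $Y\ge v_1$, because $a_m=0$ for $m<v_1$.

The point $\mathbb E\,Q(Y,\alpha)$ lies in $\mathcal H$. Its second coordinate is $\alpha\sum_m\Pr(Y\le m)=\sum_m\bar a_m$. Its first coordinate is

$$\sum_m\Big[1-\frac{\bar a_m}\alpha+\frac{\bar a_m}\alpha(1-\tau_m\alpha)^+\Big].$$

For $m\le k^*$, we have $\tau_m\alpha\le\tau_{k^*}a_{k^*}\le1$, so the summand is $1-\tau_m\bar a_m$. For $m>k^*$, it is $(1-\tau_m\alpha)^+$. In both cases it is at most $1-\tau_ma_m$. The first coordinate is therefore at most $S$, and the lemma follows because $\Psi$ is nonincreasing. $\blacksquare$

## Appendix D: Proof of Lemma 4

Fix one of the sets and suppress its index $r$. Define

$$g(w,m)=\mathbb E\,I\big(\mathbf X_{s,w};F^{j_m}\mid F^{j_0},\dots,F^{j_{m-1}}\big)\in[0,1].$$

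By (12) and stationarity,

$$g(w,m+1)\ge\mathbb E\,I\big(\mathbf X_{s,w};F^{j_{m+1}}\mid F^{j_1},\dots,F^{j_m}\big)=g(w,m).\tag{13}$$

Put $a_m=g(\tau_m,m)/\tau_m$ if $\tau_m>0$, and $a_m=0$ otherwise. Then (10) reads $S\ge\sum_m(1-\tau_ma_m)$, and Lemma 3 gives

$$\sum_m\bar a_m\ge\Psi(S;p,v).\tag{14}$$

Let $k(m)$ be the smallest $k\le m$ with $a_k=\bar a_m$, and set $w_m=\max\{1,\tau_{k(m)}\}$. The sequence $w_m$ is deterministic and nondecreasing. We claim that

$$g(w_m,m)/w_m\ge\bar a_m.\tag{15}$$

This is clear if $\bar a_m=0$. Otherwise $w_m=\tau_{k(m)}$, and (13) gives $g(w_m,m)\ge g(\tau_{k(m)},k(m))=w_m\bar a_m$.

Now restore the index $r$. Sort all pairs $(r,m)$ by increasing $w_{r,m}$, breaking ties lexicographically. This preserves the order within each set. For each realization of the orderings, apply Lemma 2 to the resulting list of files, conditioning each file on its predecessors in its own set.

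Discard the nonnegative terms with $s\notin\{0,\dots,T'-1\}$ and take expectations. Using (15) and (14), we obtain

$$\frac1{T'}\sum_tH(X_t)\ge\sum_{r,m}\frac{g_r(w_{r,m},m)}{w_{r,m}}\ge\sum_{r,m}\bar a_{r,m}\ge\sum_r\Psi(S;p_r,v^r).\qquad\blacksquare$$

## Appendix E: Proof of Proposition 1

*(a)* Each point (4) has abscissa at least $c$ and has $n\le L+1$. It therefore lies on or above the line $(K-x)/(L+1)$. The point $(K,0)$ lies on this line. If $L+1\le K$, so does the point with $c=n=L+1$.

*(b)* For $\lambda>0$, the abscissa of (4) plus $\lambda$ times its ordinate is

$$J_\lambda(c,n)=\frac{n+1}2+\frac{b_\lambda(c)}n,\qquad b_\lambda(c)=\binom c2+\lambda(K-c).$$

The pair $c=n=x$ gives the point $(x,(K-x)/x)$. If this point is on the envelope, it minimizes $J_\lambda$ for some $\lambda>0$. Comparison with $(c,n)=(x-1,x)$ gives $\lambda\ge x-1$. Comparison with $(x,x+1)$ gives $\lambda(K-x)\le x$. Hence $(x-1)(K-x)\le x$, which is false in the stated range.

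*(c)* The corners are the points that uniquely minimize $J_\lambda$ on an open interval of $\lambda$. For $\lambda\in(c-1,c)$ with $c<K$, the function $b_\lambda$ is uniquely minimized at $c$, with value

$$B(\lambda)=\sum_{m=0}^{K-1}\min\{m,\lambda\}.$$

The function $B$ is continuous and strictly increasing on $[0,K-1]$, and $B(c)=\binom K2-\binom{K-c}2$.

Next, $\frac{n+1}2+\frac Bn$ is uniquely minimized at $n$ exactly when $\binom n2<B<\binom{n+1}2$. Since $\binom c2<B(\lambda)<\binom K2$, this minimizer satisfies $c\le n<K$. Thus $(c,n)$ is a corner exactly when the open intervals $(B(c-1),B(c))$ and $\big(\binom n2,\binom{n+1}2\big)$ meet, which is (6). For $\lambda>K-1$, the minimizing point is $(K,0)$.

By continuity of $B$, the parameter $n$ grows by at most one between consecutive corners satisfying (6). A corner with abscissa at most $x$ has $n\le2x-1$. Each of the two corners surrounding $x$ therefore has $n\le\lfloor2x\rfloor$ or is $(K,0)$. Both are available when $L\ge\lfloor2x\rfloor-1$.

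*(d)* Let $(x,R)$ be a point (4). Since $c\le n$ and $c=K-Rn$,

$$x\ge\frac{n^2+c^2}{2n}=\frac{(1+R^2)n}2+\frac{K^2}{2n}-KR\ge K\big(\sqrt{1+R^2}-R\big).$$

This rearranges to $R\ge(K^2-x^2)/(2Kx)$. The right side is convex in $x$ and vanishes at $K$, so the bound passes to the envelope.

For the limit, fix $0<\eta<\sigma$. Choose $c\le n\le K$ with $n/K\to2\eta/(1+\eta^2)$ and $c/K\to2\eta^2/(1+\eta^2)$. Then $x/K\to\eta$ and $R\to(1-\eta^2)/(2\eta)$. Since $\rho_K$ is nonincreasing, letting $\eta\uparrow\sigma$ gives the matching upper bound. $\blacksquare$

## References

[1] A. Elmahdy and S. Mohajer, "On the fundamental limits of coded data shuffling for distributed machine learning," arXiv:1807.04255.

[2] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, "Speeding up distributed machine learning using codes," *IEEE Trans. Inf. Theory*, 2018.

[3] M. A. Attia and R. Tandon, "Information theoretic limits of data shuffling for distributed learning," arXiv:1609.05181.

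[4] M. A. Attia and R. Tandon, "On the worst-case communication overhead for distributed data shuffling," arXiv:1609.09823.

[5] M. A. Attia and R. Tandon, "Near optimal coded data shuffling for distributed learning," arXiv:1801.01875.

[6] N. Dryden, R. Böhringer, T. Ben-Nun, and T. Hoefler, "Clairvoyant prefetching for distributed machine learning I/O," arXiv:2101.08734.

[7] S. Acharya, R. Alonso, M. Franklin, and S. Zdonik, "Broadcast disks: Data management for asymmetric communication environments," in *Proc. ACM SIGMOD*, 1995.

[8] S. Acharya, M. Franklin, and S. Zdonik, "Prefetching from a broadcast disk," in *Proc. ICDE*, 1996.

[9] S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb, and A. Sprintson, "Private information retrieval with side information," arXiv:1709.00112.

[10] D. T. H. Kao, M. A. Maddah-Ali, and A. S. Avestimehr, "Blind index coding," arXiv:1504.06018.

[11] J. R. Roche, R. W. Yeung, and K. P. Hau, "Symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, 1997.

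[12] J. Jiang, N. Marukala, and T. Liu, "Symmetrical multilevel diversity coding and subset entropy inequalities," *IEEE Trans. Inf. Theory*, 2014.

[13] L. Engebretsen and M. Sudan, "Harmonic broadcasting is bandwidth-optimal assuming constant bit rate," *Networks*, 2006.
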